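\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\setlist[enumerate]{label=(\arabic*),leftmargin=*,itemsep=2pt}

\title{Safeguarded data-proximal networks for inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
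\maketitle

\begin{abstract}
Data-proximal null-space networks add to a classical reconstruction a learned correction whose effect on the data is bounded. Their convergence theory requires calmness and approximation conditions on this correction. We remove these conditions for the correction outside the null space. To do so, we replace radial clipping by a metric projection that also limits the size of the correction, with a limit derived from the initial regularization alone. For arbitrary weights, the error outside the null space then tends to zero and retains every H\"older rate of the initial, possibly nonlinear, method up to a prescribed exponent $p\le1$. Convergence of the null-space component is characterized by a condition that holds for injective operators and for fixed networks. If the initial method has rate $s\le p$ at the exact solution, then the safeguarded network is at least as accurate as the unconstrained one on a set of noise levels whose guaranteed logarithmic density tends to $s/p$ as the safety factor grows. For bounded operators with non-closed range, the fraction $s/p$ cannot be improved in general, and radial clipping can destroy every uniform rate. For spectral cut-off and strongly convex variational regularization with the discrepancy principle, the limit can be taken as a multiple of $\delta/\sqrt\alpha$. In limited-angle tomography of ellipse phantoms, the safeguard loses no accuracy at any sufficiently small noise level.

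\medskip\noindent\textbf{Keywords.} Regularization, learned reconstruction, null-space network, data-proximal network, convergence rates, a posteriori error estimate, limited-angle tomography
\end{abstract}

\section{Introduction}

Let $A$ be a linear operator between real separable Hilbert spaces $X$ and $Y$. We study the recovery of $x\in X$ from data
\begin{equation}\label{eq:ip}
 y=Ax+\xi,\qquad \norm{\xi}\le\delta,
\end{equation}
with known noise level $\delta$. Classical regularization methods solve this problem with error bounds for large classes of signals \cite{EHN}. Trained networks are often more accurate on signals that resemble their training data, but little can be said about their output on other inputs. In this paper, we construct a post-processing that keeps the rates of the classical method outside the null space of $A$, whatever the network does. We also determine how often this protection is free of charge.

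\subsection{Learned reconstructions and data proximity}

Null-space networks \cite{SAH19} change an initial reconstruction $z$ only within $\ker(A)$. If they are Lipschitz continuous, they inherit its convergence rates; see also \cite{HH}. They cannot reduce the error in $\ker(A)^\perp$, whose worst case is studied in \cite{Keltsch}. Regularizing networks \cite{SAH20,Boink} may act on this component, provided they satisfy stability bounds and approach a data-consistent network as $\delta\to0$.

Frikel, G\"oppel and Haltmeier \cite{FGH} introduced data-proximal null-space networks, which obey $\norm{A(f(z)-z)}\le\beta$ for a prescribed budget $\beta$. Their main theorem gives convergence under an approximation condition and a calmness condition on the networks. Rates require uniform versions of both. Even for a fixed network with radial clipping, uniform rates are obtained only if the proposed corrections are uniformly visible in the data; see \eqref{eq:visible}. These conditions concern the behavior of a trained network on the whole solution class, and training does not enforce them. Moreover, the theory does not show that the improvement proposed by the network survives the clipping. A quantitative analysis of the gain at a fixed noise level is listed as an open problem in \cite[Section~6]{FGH}.

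\subsection{A posteriori error control}

A useful correction should be about as large as the error of the initial reconstruction, and no larger. This error is unknown, so one is led to a posteriori estimates. For ill-posed problems, such estimates need additional information. Leonov \cite{Leonov} derives them from bounds on the discrepancy and on a stabilizing functional. In statistics, adaptive confidence sets are constructed for self-similar signals \cite{PT,GN}.

Our estimate compares reconstructions at different noise levels. This idea comes from Lepski's method \cite{Lepski,GL} and from the quasi-optimality rule \cite{BR}, where it serves to select a parameter. Metric projection onto the set of data-consistent images was used as a network layer by Dittmer and Maass \cite{DM}. The aim of protecting a classical guarantee against an unreliable prediction is familiar from online algorithms \cite{LV} and learned optimization \cite{Heaton}. We are not aware of earlier work that obtains adaptive rates for arbitrary networks in this way, or that determines the fraction of noise levels at which the error of a general regularization method can be certified.

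\subsection{Contributions and outline}

We keep the architecture of \cite{FGH} and change only its clipping map. The correction in $\ker(A)^\perp$ is projected onto the set $\{\norm{Ah}\le\beta,\ \norm h\le\eta\}$. The second budget $\eta$ is a safety factor $K$ times a weighted oscillation of the initial method, which involves an exponent $p\in(0,1]$.

Our first result strengthens the convergence and rate theorems of \cite{FGH} for this clipping (Theorems~\ref{thm:conv} and~\ref{thm:rates}). No approximation, calmness or visibility condition is imposed on the correction in $\ker(A)^\perp$, and the weights may depend arbitrarily on $\delta$ and $y$. Every H\"older rate $s\le p$ of the initial method is retained in this component, without knowledge of $s$. What remains is a condition on the null-space correction. It is necessary and sufficient for convergence, follows from the hypotheses of \cite{FGH}, and is void for injective $A$.

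Setting $\eta=0$ would also give these conclusions, but would discard the learned correction. Our second result shows how much of it is kept. Suppose that the initial method has rate $s\le p$ at $x$. Then, for large $K$, the safeguarded network is at least as accurate as the unconstrained one, for all weights and all noise realizations, on a set of noise levels of lower logarithmic density at least $s/p-\mathcal O(1/K)$ (Theorem~\ref{thm:gain}). If the rate $s$ is exact and $K$ is large enough, this holds at all small noise levels. The result applies to every convergent initial method, linear or not.

Third, we show that these results are sharp for bounded operators with non-closed range. With radial clipping, a fixed $1$-Lipschitz network can destroy any uniform rate on any infinite solution class (Proposition~\ref{prop:radial}), so the change of the clipping is necessary. No rule that keeps the rate $p$ on band-limited solutions can guarantee a fraction larger than $s/p$ (Theorem~\ref{thm:sharp}).

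Section~\ref{sec:prelim} fixes notation and recalls the results of \cite{FGH}. Section~\ref{sec:safe} contains the construction, the convergence analysis, and explicit budgets for two standard methods. Section~\ref{sec:sharp} proves the lower bounds, Section~\ref{sec:ct} treats limited-angle tomography, and Section~\ref{sec:concl} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

Unless boundedness is stated, $A\colon D(A)\subseteq X\to Y$ is only assumed to be closed and densely defined. We write $P=P_{\ker(A)}$ and $Q=\id-P$. Data $y$ are called \emph{admissible} for $(x,\delta)$ if $\norm{y-Ax}\le\delta$.

\subsection{Regularization methods}

Let $B_\alpha\colon Y\to D(A)\subseteq X$ be continuous, possibly nonlinear maps, and let $\alpha^\star(\delta,y)$ be a parameter choice rule. The initial reconstruction and its worst-case error are
\[
 z_\delta(y)\coloneqq B_{\alpha^\star(\delta,y)}(y),\qquad
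 e(x,\delta)\coloneqq\sup\{\norm{z_\delta(y)-x}:\norm{y-Ax}\le\delta\}.
\]

\begin{definition}[Convergence and rates]\label{def:reg}
The method is a \emph{convergent regularization method} over $X_0\subseteq D(A)$ if $e(x,\delta)\to0$ as $\delta\to0$ for every $x\in X_0$. Let $s,r\in(0,1]$ and $X_s\subseteq X_0$. The method has \emph{convergence rate $s$} over $X_s$ if there are $C,\delta_0>0$ with $e(x,\delta)\le C\delta^s$ for $x\in X_s$ and $\delta\le\delta_0$. It has \emph{data-proximity rate $r$} over $X_s$ if, in the same uniform sense, $\norm{Az_\delta(y)-y}\le C\delta^r$ for all admissible $y$.
\end{definition}

The same terms are used for methods with several parameters. Throughout, the initial method is assumed to be convergent over $X_0$.

With $|A|=(A^*A)^{1/2}$ and $|A^*|=(AA^*)^{1/2}$, we use the spectral projections
\[
 E_t\coloneqq\chi_{(0,t)}(|A|),\qquad F_t\coloneqq\chi_{[0,t)}(|A^*|),\qquad t>0.
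\]
They satisfy $AE_tx=F_tAx$ for $x\in D(A)$. An element $x\in D(A)\cap\ker(A)^\perp$ is \emph{band-limited} if $E_tx=0$ for some $t>0$.

\subsection{Data-proximal null-space networks}

Let $A$ be bounded and let $U_\theta,V_\theta\colon X\to X$ be Lipschitz continuous. The networks of \cite[Definition~3.1]{FGH} are
\begin{equation}\label{eq:dp}
 f_{\theta,\beta}(z)=z+PU_\theta(z)+A^+\Phi_\beta(AV_\theta(z)).
\end{equation}
Here $\Phi_\beta\colon Y\to Y$ is bounded in norm by $\beta$, maps $\ran(A)$ into itself, and vanishes at $0$. Radial clipping is the choice $\Phi_\beta(w)=\min\{1,\beta/\norm w\}\,w$.

Let $\theta^\star,\beta^\star$ be parameter choice rules, let the maps $f_{\theta,\beta}$ be continuous, and let $U$ be Lipschitz continuous. By \cite[Theorem~3.8]{FGH}, $f_{\theta^\star,\beta^\star}\circ z_\delta$ converges over $(\id+PU)(X_0)$ if, for each $x\in X_0$ and uniformly over admissible data,
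\begin{equation}\label{eq:old}
 f_{\theta^\star,\beta^\star}(x)\to x+PU(x)
 \qquad\text{and}\qquad
 c_{\theta^\star,\beta^\star}(x)\,\norm{z_\delta(y)-x}\to0 .
\end{equation}
Here $c_{\theta,\beta}(x)$ is the calmness constant of $f_{\theta,\beta}$ at $x$ on a fixed ball around $x$. Rates follow from uniform quantitative versions of \eqref{eq:old} \cite[Theorem~3.11]{FGH}. For fixed $\theta$, radial clipping and $\beta^\star=\mathcal O(\delta^r)$, the uniform rate $\min\{s,r\}$ is proved in \cite[Corollary~3.14]{FGH} under the condition
\begin{equation}\label{eq:visible}
 \sup_{x\in X_s}\frac{\norm{QV_\theta(x)}}{\norm{AV_\theta(x)}}<\infty\qquad(0/0\coloneqq0).
\end{equation}

\section{Safeguarded data-proximal networks}\label{sec:safe}

From now on, $U_\theta,V_\theta\colon X\to X$ are arbitrary continuous maps, indexed by $\theta\in\Theta$.

\subsection{Safeguarded networks}

For $\beta>0$ and $\eta\in[0,\infty]$, let
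\[
 S_{\beta,\eta}\coloneqq\{h\in D(A):h=Qh,\ \norm{Ah}\le\beta,\ \norm h\le\eta\}.
\]
This set is convex and contains $0$. It is closed, because bounded sequences in $Y$ have weakly convergent subsequences and the graph of $A$ is weakly closed. Let $\Pi_{\beta,\eta}$ be the metric projection of $X$ onto $S_{\beta,\eta}$.

\begin{definition}[Safeguarded networks]\label{def:safe}
The \emph{safeguarded network} and the associated \emph{unconstrained network} are
\begin{align*}
 f_{\theta,\beta,\eta}(z)&\coloneqq z+PU_\theta(z)+\Pi_{\beta,\eta}(V_\theta(z)),\\
 g_\theta(z)&\coloneqq z+PU_\theta(z)+QV_\theta(z).
\end{align*}
We call $\beta$ the data budget and $\eta$ the image budget.
\end{definition}

For $U_\theta=V_\theta$, the map $g_\theta$ is the residual network $\id+U_\theta$. For bounded $A$, the safeguarded network has the form \eqref{eq:dp}, with $\Phi_\beta=A\,\Pi_{\beta,\eta}\circ A^+$ on $\ran(A)$ and $\Phi_\beta=0$ elsewhere. If also $\eta>0$, the optimality conditions give $\Pi_{\beta,\eta}(v)=((1+\lambda_1)\id+\lambda_2A^*A)^{-1}Qv$ with two multipliers $\lambda_1,\lambda_2\ge0$.

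By construction, for $z\in D(A)$,
\begin{equation}\label{eq:budgets}
 \norm{A(f_{\theta,\beta,\eta}(z)-z)}\le\beta,\qquad
 \norm{Q(f_{\theta,\beta,\eta}(z)-z)}\le\eta .
\end{equation}
Metric projections are nonexpansive. Hence $f_{\theta,\beta,\eta}$ is continuous, and its Lipschitz constant is at most $1+\operatorname{Lip}(U_\theta)+\operatorname{Lip}(V_\theta)$ for all $\beta$ and $\eta$. Radial clipping admits no such bound \cite[Example~3.12]{FGH}. The next lemma compares the two networks of Definition~\ref{def:safe}.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
For all $x,z\in D(A)$ and all $\theta,\beta,\eta$,
\begin{equation}\label{eq:oracle}
 \norm{f_{\theta,\beta,\eta}(z)-x}^2\le\norm{g_\theta(z)-x}^2+\dist\bigl(Q(x-z),S_{\beta,\eta}\bigr)^2 .
\end{equation}
If $\norm{A(x-z)}\le\beta$, then the distance equals $(\norm{Q(x-z)}-\eta)_+$.
\end{lemma}

\begin{proof}
The two errors have the same component in $\ker(A)$. Put $h=QV_\theta(z)$, $v=Q(x-z)$, $a=\Pi_{\beta,\eta}(h)$ and $b=\Pi_{\beta,\eta}(v)$. Since $S_{\beta,\eta}\subseteq\ran(Q)$, we have $a=\Pi_{\beta,\eta}(V_\theta(z))$. The remaining components of the errors are therefore $a-v$ and $h-v$. The variational inequality $\inner{a-b}{a-h}\le0$ gives
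\[
 \inner{a-b}{b-v}\le\inner{a-b}{h-v}-\norm{a-b}^2 .
\]
Expanding $\norm{(a-b)+(b-v)}^2$, we obtain
\[
 \norm{a-v}^2\le2\inner{a-b}{h-v}-\norm{a-b}^2+\norm{b-v}^2\le\norm{h-v}^2+\norm{b-v}^2 .
\]
This is \eqref{eq:oracle}. If $\norm{Av}\le\beta$, the point nearest to $v$ in the ball of radius $\eta$ belongs to $S_{\beta,\eta}$, which proves the last claim.
\end{proof}

\begin{remark}[Optimal risk at a fixed noise level]\label{rem:risk}
Fix $\delta$ and $\beta$, and let $\mathcal E$ denote a supremum or an expectation over pairs $(x,y)$, with $z=z_\delta(y)$. Let $\mathcal E_\infty$ be the infimum of $\mathcal E\norm{f(z)-x}^2$ over all continuous $f$. Let $\mathcal E_\beta$ be the infimum over those $f$ that change the data by at most $\beta$, and put $\mathcal D_\beta=\mathcal E\dist(Q(x-z),S_{\beta,\infty})^2$. Then
\[
 \max\{\mathcal E_\infty,\mathcal D_\beta\}\le\mathcal E_\beta\le\mathcal E_\infty+\mathcal D_\beta .
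\]
The lower bound holds because $Q(f(z)-z)\in S_{\beta,\infty}$ for every such $f$. The upper bound is \eqref{eq:oracle} with $\eta=\infty$. Thus the best data-proximal risk is determined up to a factor $2$ by the best unconstrained risk and a quantity that involves no network.
\end{remark}

\subsection{Safeguarded post-processing}

By \eqref{eq:budgets}, a small image budget protects the initial reconstruction. By Lemma~\ref{lem:oracle}, a budget that exceeds the initial error costs no accuracy. We reconcile the two requirements by measuring how much the initial method varies at larger noise levels. Let
\[
 d(u,v)\coloneqq\min\{\norm{Q(u-v)},1\}.
\]
The truncation in this pseudometric is needed only because $e(x,\delta)$ may be infinite for large $\delta$.

\begin{definition}[Oscillation and post-processing]\label{def:post}
For $p\in(0,1]$ and $\delta\in(0,1]$, the \emph{oscillation} of the initial method is
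\begin{equation}\label{eq:osc}
 \osc_p(y,\delta)\coloneqq\sup\Bigl\{\Bigl(\frac\delta\Delta\Bigr)^{p}d\bigl(z_\Delta(y'),z_\delta(y)\bigr):\ \delta\le\Delta\le1,\ \norm{y'-y}\le\Delta-\delta\Bigr\}.
\end{equation}
For rules $\theta^\star,\beta^\star,\eta^\star$ depending on $(\delta,y)$, the \emph{safeguarded post-processing} is
\[
 x_\delta(y)\coloneqq f_{\theta^\star,\beta^\star,\eta^\star}(z_\delta(y)).
\]
The \emph{canonical budgets} with safety factor $K>2$ are
\begin{equation}\label{eq:canonical}
 \beta^\star=\norm{Az_\delta(y)-y}+\delta,\qquad \eta^\star=K\osc_p(y,\delta).
\end{equation}
\end{definition}

The canonical budgets depend neither on the networks nor on the smoothness of the solution. The rule $\theta^\star$ is arbitrary in all that follows. In particular, the networks may be retrained for each $y$ or chosen by an adversary.

\subsection{Convergence analysis}

For $x\in X_0$ and a map $U\colon X\to X$, define
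\begin{align*}
 \hat e_p(x,\delta)&\coloneqq\sup_{\delta\le\Delta\le1}(\delta/\Delta)^p\min\{e(x,\Delta),1\},\\
 e_0(x,\delta)&\coloneqq\sup\bigl\{\norm{PU_{\theta^\star}(z_\delta(y))-PU(x)}:\norm{y-Ax}\le\delta\bigr\}.
\end{align*}

\begin{theorem}[Convergence]\label{thm:conv}
Let $\eta^\star\le K\osc_p$, and let $\theta^\star$ and $\beta^\star$ be arbitrary.
\begin{enumerate}
\item For $x\in X_0$, $\delta\le1$ and admissible $y$,
\begin{equation}\label{eq:safe}
 \norm{Q(x_\delta(y)-x)}\le e(x,\delta)+2K\hat e_p(x,\delta).
\end{equation}
The right-hand side tends to zero as $\delta\to0$.
\item The safeguarded post-processing is a convergent regularization method over $(\id+PU)(X_0)$ if and only if $e_0(x,\delta)\to0$ for every $x\in X_0$.
\item This condition holds if $A$ is injective, if $U_{\theta^\star}=U$ is a fixed continuous network, or if the hypotheses of \cite[Theorem~3.8]{FGH} are satisfied.
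\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta$ and $y'$ be as in \eqref{eq:osc}. Then $y'$ is admissible for $(x,\Delta)$, so that
\[
 d(z_\Delta(y'),z_\delta(y))\le\min\{e(x,\Delta),1\}+\min\{e(x,\delta),1\}.
\]
Hence $\osc_p(y,\delta)\le2\hat e_p(x,\delta)$, and \eqref{eq:safe} follows from \eqref{eq:budgets}. Distinguishing $\Delta\le\sqrt\delta$ from $\Delta>\sqrt\delta$ gives
\[
 \hat e_p(x,\delta)\le\max\Bigl\{\sup_{\Delta\le\sqrt\delta}e(x,\Delta),\ \delta^{p/2}\Bigr\}\to0 .
\]

For (2), recall that $f_{\theta,\beta,\eta}\circ B_\alpha$ is continuous for fixed parameters. The element $x^\star=x+PU(x)$ satisfies $Ax^\star=Ax$, and
\begin{equation}\label{eq:split}
 x_\delta(y)-x^\star=Q(x_\delta(y)-x)+P(z_\delta(y)-x)+\bigl(PU_{\theta^\star}(z_\delta(y))-PU(x)\bigr).
\end{equation}
The first two terms tend to zero uniformly over admissible data. This proves the equivalence.

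The first two cases in (3) are immediate. In the third, $f_{\theta^\star,\beta^\star}(z_\delta(y))\to x^\star$ uniformly for the network \eqref{eq:dp}. The null-space component of its error is the sum of the last two terms in \eqref{eq:split}. Therefore $e_0(x,\delta)\to0$.
\end{proof}

\begin{theorem}[Convergence rates]\label{thm:rates}
Use the canonical budgets \eqref{eq:canonical} and an arbitrary rule $\theta^\star$. Suppose that the initial method has convergence rate $s\le p$ over $X_s\subseteq X_0$.
\begin{enumerate}
\item We have $\norm{Q(x_\delta(y)-x)}=\mathcal O(\delta^s)$, uniformly over $x\in X_s$ and admissible $y$.
\item If $e_0(x,\delta)=\mathcal O(\delta^q)$ uniformly over $X_s$, then the post-processing has convergence rate $\min\{s,q\}$ over $(\id+PU)(X_s)$. It has rate $s$ if $A$ is injective or if $U_{\theta^\star}=U$ is a fixed Lipschitz continuous network.
\item If the initial method has data-proximity rate $r$ over $X_s$, then so has the post-processing over $(\id+PU)(X_s)$.
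\end{enumerate}
\end{theorem}

\begin{proof}
With $C,\delta_0$ from Definition~\ref{def:reg} and $C'=\max\{C,\delta_0^{-s}\}$, we have $\min\{e(x,\Delta),1\}\le C'\Delta^s$ for all $\Delta\le1$. Since $s\le p$, this gives $\hat e_p(x,\delta)\le C'\delta^s$. Now (1) follows from \eqref{eq:safe}, and (2) from \eqref{eq:split}. For a fixed network, note that $e_0\le\operatorname{Lip}(U)\,e$. Finally, \eqref{eq:budgets} and \eqref{eq:canonical} give $\norm{Ax_\delta(y)-y}\le2\norm{Az_\delta(y)-y}+\delta$, which proves (3).
\end{proof}

The same proof applies to every rate function $\varphi$ for which $\varphi(\delta)/\delta^p$ is nonincreasing. For $p=1$, this includes all nonnegative concave rate functions.

\begin{remark}[Safeguarding both components]\label{rem:both}
If the limit $U$ is known and Lipschitz continuous, the condition on $e_0$ can be removed as well. The proofs above use only that $Q$ is an orthogonal projection with $\ran(\id-Q)\subseteq\ker(A)$, so they remain valid for $Q=\id$ and $P=0$. Apply them to the initial method $(\id+P_{\ker(A)}U)\circ z_\delta$. Every network then yields a convergent method over $(\id+P_{\ker(A)}U)(X_0)$ that retains each rate $s\le p$.
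\end{remark}

\subsection{Gain at positive noise levels}

We now show that the image budget is often large enough to admit the exact correction. In this subsection, $\beta^\star\ge\norm{Az_\delta(y)-y}+\delta$ and $\eta^\star\ge K\osc_p$ with $K>2$.

\begin{definition}[Lossless noise levels]
A noise level $\delta$ is \emph{lossless} for $x$ if $\norm{Q(z_\delta(y)-x)}\le\eta^\star(\delta,y)$ for all admissible $y$.
\end{definition}

For admissible data we have $\norm{A(z_\delta(y)-x)}\le\beta^\star$. At a lossless level, Lemma~\ref{lem:oracle} therefore gives
\begin{equation}\label{eq:lossless}
 \norm{x_\delta(y)-x^\star}\le\norm{g_{\theta^\star}(z_\delta(y))-x^\star}
\end{equation}
for all weights, all admissible $y$, and all $x^\star\in x+\ker(A)$. The entire gain of the unconstrained network is then retained.

The lower and upper \emph{logarithmic densities} of a Borel set $G\subseteq(0,1]$ are the lower and upper limits of
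\[
 \frac1{\ln(1/a)}\int_a^1\chi_G(\delta)\,\frac{d\delta}\delta\qquad\text{as }a\to0 .
\]
For $x\in X_0$, we introduce the error for exact data and its envelope,
\[
 b(\Delta)\coloneqq d(z_\Delta(Ax),x),\qquad
 m(t)\coloneqq\sup_{t\le\Delta\le1}(t/\Delta)^p\,b(\Delta).
\]
The function $m(t)/t^p$ is nonincreasing. The following lemma is the main step: the budget can be too small only at scales on which $m$ does not grow appreciably.

\begin{lemma}[Stagnation]\label{lem:stag}
Let $\Lambda\ge1$, $2\Lambda\delta\le1$ and $e(x,\delta)\le1$. If $\delta$ is not lossless for $x$, then $m(2\delta)>0$ and
\[
 m(2\Lambda\delta)\le\frac{K+2\Lambda}{K-2}\,m(2\delta).
\]
\end{lemma}

\begin{proof}
There is an admissible $y$ with $\varepsilon\coloneqq\norm{Q(z_\delta(y)-x)}>K\osc_p(y,\delta)$. Since $\varepsilon\le1$, we have $\varepsilon=d(z_\delta(y),x)$. For $2\delta\le\Delta\le1$, the exact data $y'=Ax$ may be used in \eqref{eq:osc}. Hence
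\[
 |b(\Delta)-\varepsilon|\le d(z_\Delta(Ax),z_\delta(y))\le(\Delta/\delta)^p\,\varepsilon/K .
\]
Taking $\Delta=2\delta$ gives $m(2\delta)\ge b(2\delta)\ge(1-2/K)\,\varepsilon>0$. For $2\Lambda\delta\le\Delta\le1$, we obtain
\[
 (2\Lambda\delta/\Delta)^p\,b(\Delta)\le\varepsilon+(2\Lambda)^p\varepsilon/K\le(1+2\Lambda/K)\,\varepsilon .
\]
Thus $m(2\Lambda\delta)\le(1+2\Lambda/K)\,\varepsilon$, and the claim follows.
\end{proof}

\begin{theorem}[Retention of the gain]\label{thm:gain}
Let $x\in X_0$ satisfy $b(\Delta)\le C\Delta^s$ on $(0,1]$ for some $s\in(0,p]$. This holds, in particular, if the initial method has rate $s$ at $x$. Put
\[
 \kappa\coloneqq\log_2\frac{K+4}{K-2}=\mathcal O(1/K).
\]
\begin{enumerate}
\item If $\kappa<s$, the lossless noise levels contain a Borel set of lower logarithmic density at least $(s-\kappa)/(p-\kappa)$.
\item If $K$ is replaced by a function $K(\delta)\to\infty$, they contain a Borel set of lower logarithmic density at least $s/p$.
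\item If $\kappa<s=p$, then all sufficiently small $\delta$ are lossless.
\item If also $b(\Delta)\ge c\Delta^s$ for small $\Delta$ with $c>0$, and if $K>3+(3C/c)^{1/s}$, then all sufficiently small $\delta$ are lossless.
\end{enumerate}
\end{theorem}

\begin{proof}
We consider only noise levels that are small enough for Lemma~\ref{lem:stag} to apply. If $m$ vanishes identically, all of them are lossless. Otherwise, $m(t_0)>0$ for some $t_0\le1$. By monotonicity of $m(t)/t^p$, and since $s\le p$,
\[
 (t/t_0)^p\,m(t_0)\le m(t)\le Ct^s\qquad\text{for }t\le t_0 .
\]
Define $\ell(t)\coloneqq\log_2(m(2t)/m(t))$ for $t\le t_0/2$. This function is Borel measurable and locally bounded, and $\ell\le p$. Let $H\coloneqq\{t\le t_0/2:\ell(t)>\kappa\}$. By Lemma~\ref{lem:stag} with $\Lambda=2$, every small $\delta$ with $2\delta\in H$ is lossless.

For (1), the integral of $\ell$ telescopes:
\[
 \int_a^{t_0/2}\ell(t)\,\frac{dt}t
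 =\int_{t_0/2}^{t_0}\log_2m(t)\,\frac{dt}t-\int_a^{2a}\log_2m(t)\,\frac{dt}t
 \ge s\ln(1/a)-\mathcal O(1).
\]
On the other hand, $\ell\le\kappa+(p-\kappa)\chi_H$. Consequently,
\[
 (p-\kappa)\int_a^{1}\chi_H(t)\,\frac{dt}t\ge(s-\kappa)\ln(1/a)-\mathcal O(1).
\]
Logarithmic densities are unchanged by dilation and by removal of an interval $[\delta_1,1]$. This proves (1).

For (2), fix a large integer $K_0$. For small $\delta$ we have $\eta^\star\ge K_0\osc_p$, so the proof of (1) applies with $K_0$. The union of the resulting Borel sets over $K_0$ has lower density at least $s/p$.

In case (3), $m(t)/t^p$ increases to a finite positive limit as $t\to0$. Thus $\ell(t)\to p>\kappa$, and $H$ contains all small $t$.

For (4), let $\Lambda=(3C/c)^{1/s}$. For small $\delta$,
\[
 \frac{m(2\Lambda\delta)}{m(2\delta)}\ge\frac{c\,(2\Lambda\delta)^s}{C\,(2\delta)^s}=3>\frac{K+2\Lambda}{K-2}.
\]
By Lemma~\ref{lem:stag}, $\delta$ is lossless.
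\end{proof}

With the canonical budgets, \eqref{eq:safe} and \eqref{eq:lossless} hold simultaneously at every lossless level. In case (2), the factor $K(\delta)$ also enters \eqref{eq:safe}, but it may grow arbitrarily slowly.

\subsection{Explicit budgets}\label{sec:explicit}

The supremum \eqref{eq:osc} may be hard to evaluate. For two standard methods, it can be replaced by a multiple of $\delta/\sqrt{\alpha^\star}$. The estimates use the usual arguments for the discrepancy principle \cite{EHN,GHS}. Fix $\tau>1$, and let $y$ be admissible for $(x,\delta)$.

\begin{example}[Spectral cut-off]\label{ex:cut}
Let $B_\alpha=A^+(\id-F_{\sqrt\alpha})$ and $X_0=D(A)\cap\ker(A)^\perp$. Choose
\[
 \sigma=\sqrt{\alpha^\star}\coloneqq\max\{t\in(0,1]:\norm{F_ty}\le\tau\delta\}.
\]
The maximum exists, since $t\mapsto\norm{F_ty}$ is left-continuous and its limit at $0$ is at most $\delta$. We compare with the best cut-off for the individual solution,
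\[
 \omega(x,\delta)\coloneqq\inf_{0<t\le1}\bigl(\norm{E_tx}+\delta/t\bigr).
\]
This quantity tends to zero for every $x$. For $x=(A^*A)^\mu w$, it is at most $(1+\norm w)\,\delta^{2\mu/(2\mu+1)}$ when $\delta\le1$. With $c_\tau=\max\{1,1/(\tau-1)\}$, we claim that for all $x\in D(A)$,
\begin{equation}\label{eq:cut}
 \osc_1(y,\delta)\le\frac{2\tau\delta}\sigma,\qquad
 \frac\delta\sigma\le c_\tau\,\omega(x,\delta),\qquad
 \norm{z_\delta(y)-Qx}\le(c_\tau+\tau+1)\,\omega(x,\delta).
\end{equation}

Let $\Delta,y'$ be as in \eqref{eq:osc}, and write $z=z_\delta(y)$ and $z'=z_\Delta(y')$. Then
\begin{equation}\label{eq:nested}
 \norm{Az-y'}\le\tau\delta+\Delta-\delta\le\tau\Delta,\qquad \norm{A(z'-z)}\le2\tau\Delta .
\end{equation}
Likewise $\norm{F_\sigma y'}\le\tau\Delta$, so the cut-off for $(\Delta,y')$ is at least $\sigma$. Hence $z'-z\in\ran(Q-E_\sigma)$ and $\norm{z'-z}\le2\tau\Delta/\sigma$. This proves the first bound.

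For $t\le\sigma$, we have $\delta/\sigma\le\delta/t$. For $\sigma<t'\le t\le1$, we have $\tau\delta<\norm{F_{t'}y}\le t'\norm{E_tx}+\delta$. Letting $t'\to\sigma$ gives $\delta/\sigma\le\norm{E_tx}/(\tau-1)$, and the second bound follows.

Finally, there is the orthogonal decomposition
\begin{equation}\label{eq:cut-error}
 z-Qx=B_{\alpha^\star}(y-Ax)-E_\sigma x,\qquad \norm{B_{\alpha^\star}(y-Ax)}\le\delta/\sigma,\qquad\norm{AE_\sigma x}\le(\tau+1)\delta .
\end{equation}
The last inequality implies $\norm{E_\sigma x}\le\norm{E_tx}+(\tau+1)\delta/t$ for every $t>0$. This gives the third bound.
\end{example}

\begin{example}[Variational regularization]\label{ex:var}
Let $A$ be bounded, and let $J\colon X\to[0,\infty]$ be proper, lower semicontinuous and strongly convex with modulus $c>0$. An example is $J=\mathrm{TV}+(c/2)\norm{\cdot}^2$. Let $X_0$ consist of all $x$ with $J(x)<\infty$ that minimize $J$ on $x+\ker(A)$, and let $x\in X_0$. Let $z=z_\delta(y)$ minimize $J(u)$ subject to $\norm{Au-y}\le\tau\delta$.

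Since $x$ is strictly feasible, there is a Lagrange multiplier $1/\alpha^\star\ge0$, and $z$ minimizes $J(u)+\norm{Au-y}^2/\alpha^\star$. Here $\alpha^\star=\infty$ is allowed. The element $w=2(y-Az)/\alpha^\star$ satisfies $A^*w\in\partial J(z)$, $\norm w=2\tau\delta/\alpha^\star$ and $\inner w{y-Az}=\tau\delta\norm w$. By strong convexity,
\begin{equation}\label{eq:strong}
 J(u)-J(z)\ge\inner w{A(u-z)}+\tfrac c2\norm{u-z}^2\qquad\text{for all }u\in X .
\end{equation}
Define
\[
 \psi(x,\delta)\coloneqq J(x)-\inf\{J(u):\norm{A(u-x)}\le(\tau+1)\delta\}.
\]
Sublevel sets of $J$ are weakly compact, so $\psi(x,\delta)\to0$. If $A^*w_0\in\partial J(x)$, then $\psi(x,\delta)\le(\tau+1)\norm{w_0}\delta$. We claim that
\begin{equation}\label{eq:var}
 \osc_{1/2}(y,\delta)\le\tau\sqrt{8/c}\;\frac\delta{\sqrt{\alpha^\star}},\qquad
 2\tau(\tau-1)\frac{\delta^2}{\alpha^\star}+\frac c2\norm{z-x}^2\le\psi(x,\delta).
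\end{equation}
Indeed, \eqref{eq:nested} holds again. It shows that $z$ is feasible for $(\Delta,y')$, so that $J(z')\le J(z)$. Taking $u=z'$ in \eqref{eq:strong} gives $\frac c2\norm{z'-z}^2\le2\tau\Delta\norm w$, and hence the first bound. For the second, take $u=x$ and use $\inner w{A(x-z)}\ge(\tau-1)\delta\norm w$ and $J(x)-J(z)\le\psi(x,\delta)$.
\end{example}

\begin{corollary}[Explicit budgets]\label{cor:explicit}
Let $\beta^\star=(\tau+1)\delta$ and $\eta^\star=K'\delta/\sqrt{\alpha^\star}$. In Example~\ref{ex:cut}, take $K'=2\tau K$ and $p=1$. In Example~\ref{ex:var}, take $K'=\tau\sqrt{8/c}\,K$ and $p=1/2$. Then Theorem~\ref{thm:gain} and Theorem~\ref{thm:conv}(2),(3) hold. For all weights, all $x\in X_0$ and all admissible data,
\[
 \norm{Q(x_\delta(y)-x)}\le C\,\omega(x,\delta)
 \qquad\text{and}\qquad
 \norm{Q(x_\delta(y)-x)}\le C\,\psi(x,\delta)^{1/2},
\]
respectively, where $C$ depends only on $K$, $\tau$ and $c$.
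\end{corollary}

\begin{proof}
By \eqref{eq:cut} and \eqref{eq:var}, we have $\eta^\star\ge K\osc_p$, so Theorem~\ref{thm:gain} applies. The same estimates bound $\norm{z_\delta(y)-x}+\eta^\star$ by the stated right-hand sides. It remains to use \eqref{eq:budgets} and \eqref{eq:split}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{Necessity of the image budget}

We first show that \eqref{eq:visible} cannot simply be dropped from the rate result of \cite{FGH}.

\begin{proposition}[Failure of uniform rates]\label{prop:radial}
Let $A$ be bounded with non-closed range, and let $X_s\subseteq X_0$ be any infinite set. Let $\beta^\star>0$ be any budget rule, and let $\varphi>0$ satisfy $\varphi(\delta)\to0$ as $\delta\to0$. Suppose that $\Phi_\beta(w)=w$ for $\norm w\le\beta$, as for radial clipping. Then there is a fixed $1$-Lipschitz map $V$ such that the network \eqref{eq:dp} with $U_\theta=0$ and $V_\theta=V$ satisfies
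\[
 \limsup_{\delta\to0}\ \sup_{x\in X_s}\frac{\norm{f_{\theta,\beta^\star}(z_\delta(Ax))-x}}{\varphi(\delta)}=\infty .
\]
\end{proposition}

\begin{proof}
Every infinite metric space has an infinite discrete subspace. Hence there are $x_k\in X_s$ and $a_k>0$ with $a_j+a_k\le\norm{x_j-x_k}$ for $j\ne k$. Choose $\delta_k\to0$ with $e(x_k,\delta_k)\le a_k/4$ and $\varphi(\delta_k)\le a_k/k$. Since $\ran(A)$ is not closed, there are unit vectors $w_k\in\ker(A)^\perp$ with $a_k\norm{Aw_k}\le\beta^\star(\delta_k,Ax_k)$. Set
\[
 V(z)\coloneqq\sum_k(a_k-\norm{z-x_k})_+\,w_k .
\]
The summands are $1$-Lipschitz and are nonzero on disjoint balls. If $z$ and $z'$ lie in the balls with indices $j\neq k$, then
\[
 \norm{V(z)-V(z')}\le a_j+a_k-\norm{z-x_j}-\norm{z'-x_k}\le\norm{z-z'}.
\]
Thus $V$ is $1$-Lipschitz. At $z_k=z_{\delta_k}(Ax_k)$, the correction is not clipped and has norm at least $3a_k/4$. The error of $z_k+V(z_k)$ is therefore at least $a_k/2\ge k\varphi(\delta_k)/2$.
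\end{proof}

\subsection{Optimality of the budget and of the density}

The remaining bounds apply to every way of using a prediction. A \emph{rule} is any map $T(y,\delta,v)\in X$, where $v\in X$ is a proposed reconstruction, for instance the output of a network. The safeguarded post-processing is the rule
\[
 T(y,\delta,v)=z+P(v-z)+\Pi_{\beta^\star,\eta^\star}(v-z),\qquad z=z_\delta(y),
\]
evaluated at $v=g_{\theta^\star}(z)$. The initial method is a rule that ignores $v$.

The next result shows that the order $\delta/\sqrt{\alpha^\star}$ cannot be enlarged for any individual data set, up to replacing the noise level by $\tau\delta$.

\begin{proposition}[Maximal budget]\label{prop:max}
In Example~\ref{ex:cut} or~\ref{ex:var}, let $T$ be a rule for which $\norm{Q(T(y,\delta,v)-x)}$ is at most $M\omega(x,\delta)$ or $M\psi(x,\delta)^{1/2}$, respectively, for all $x\in X_0$, $\delta>0$, admissible $y$, and $v\in X$. Then, for all such $y,\delta,v$,
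\[
 \norm{Q(T(y,\tau\delta,v)-z_\delta(y))}\le M\tau\sqrt{2(\tau+1)}\;\delta/\sqrt{\alpha^\star(\delta,y)} .
\]
\end{proposition}

\begin{proof}
In both examples, $z=z_\delta(y)$ belongs to $X_0$, and $y$ is admissible for $(z,\tau\delta)$. We apply the hypothesis to this pair. In the first example, $E_\sigma z=0$ gives $\omega(z,\tau\delta)\le\tau\delta/\sigma$. In the second, $A^*w\in\partial J(z)$ gives $\psi(z,\tau\delta)\le(\tau+1)\tau\delta\norm w=2\tau^2(\tau+1)\delta^2/\alpha^\star$.
\end{proof}

Call a rule \emph{$p$-safe} if, for every band-limited $x$ and every $p'<p$,
\[
 \sup\{\norm{Q(T(y,\delta,v)-x)}:\norm{y-Ax}\le\delta,\ v\in X\}=\mathcal O(\delta^{p'}).
\]
The constant may depend on $x$ and $p'$. The proof below uses a lacunary signal, a device known from the theory of superefficiency and adaptive confidence sets \cite{BLZ,GN}.

\begin{theorem}[Optimality of the density]\label{thm:sharp}
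Let $A$ be bounded with non-closed range, let $\mu>0$, and let $s=2\mu/(2\mu+1)<p\le1$. Suppose that the rule $T$ and the initial method are $p$-safe. Then there are $x=(A^*A)^\mu w$ with $\norm w\le1$ and a Borel set $N\subseteq(0,1]$ of upper logarithmic density at least $1-s/p$ such that
\[
 \inf_{v\in X}\norm{Q(T(Ax,\delta,v)-x)}\ge(1-o(1))\,\norm{Q(z_\delta(Ax)-x)}>0
 \qquad\text{as }\delta\to0,\ \delta\in N .
\]
\end{theorem}

\begin{proof}
Choose $p_k\in(s,p)$ with $p_k\to p$. Since the range is not closed, $E_t-E_{t/2}\ne0$ for arbitrarily small $t$. We construct numbers $t_k\le t_{k-1}/2$ and unit vectors $w_k\in\ran(E_{t_k}-E_{t_k/2})$ inductively.

Given those with $j<k$, the element
\[
 x_k\coloneqq\sum_{j<k}2^{-j}|A|^{2\mu}w_j
\]
is band-limited. Hence there are $C_k>0$ and $\Delta_k\in(0,1]$ with the following property. For $\delta\le\Delta_k$, all $y$ admissible for $(x_k,\delta)$, and all $v$, both $QT(y,\delta,v)$ and $Qz_\delta(y)$ lie within $C_k\delta^{p_k}$ of $x_k$. For a candidate $t_k$, put
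\[
 a_k=2^{-k}(t_k/2)^{2\mu},\qquad l_k=t_k^{2\mu+1},\qquad r_k=\bigl(a_k/(kC_k)\bigr)^{1/p_k}.
\]
As $t_k\to0$ with $k$ fixed, $r_k\to0$ and $\ln r_k/\ln l_k\to s/p_k<1$. We can therefore choose $t_k$, and then $w_k$, such that
\[
 l_k<r_k<\min\{\Delta_k,l_{k-1}\},\qquad \frac{\ln r_k}{\ln l_k}\le\frac s{p_k}+\frac1k ,
\]
where $t_0=l_0=1$.

Let $w=\sum_k2^{-k}w_k$, $x=|A|^{2\mu}w$ and $N=\bigcup_k[l_k,r_k]$. Evaluating the density quotient at $a=l_k$ shows that $N$ has upper logarithmic density at least $1-s/p$. The spectral intervals $[t_k/2,t_k)$ are disjoint, so
\[
 \norm{x-x_k}\ge a_k,\qquad\norm{A(x-x_k)}\le l_k .
\]
For $\delta\in[l_k,r_k]$, the data $Ax$ are thus admissible for $(x_k,\delta)$. Both $QT(Ax,\delta,v)$ and $Qz_\delta(Ax)$ lie within $a_k/k\le\norm{x-x_k}/k$ of $x_k$. For $k\ge2$, their distances from $x$ are therefore positive, and their ratio is at least $(k-1)/(k+1)$.
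\end{proof}

\begin{remark}[Interpretation]
Spectral cut-off with the discrepancy principle has rate $s$ at the above $x$, and rate $1$ at band-limited elements. By \eqref{eq:safe}, its canonical safeguard is $p$-safe, even with $K(\delta)=3+\ln(1/\delta)$. By Theorem~\ref{thm:gain}(2), this safeguard retains the full gain on a set of lower density at least $s/p$. By Theorem~\ref{thm:sharp}, every $p$-safe rule has, for some $x$ in the source set, asymptotically no gain on a set of upper density at least $1-s/p$. This is so even for the perfect prediction $v=x$. Hence $s/p$ is the optimal fraction.
\end{remark}

\section{Limited-angle tomography}\label{sec:ct}

Let $I$ be a closed interval with $0<|I|<\pi$, let $n(\phi)=(\cos\phi,\sin\phi)$, and let $W=\{\rho\,n(\phi):\phi\in I,\ \rho\in\mathbb R\}$. As in \cite[Section~4]{FGH}, the limited-angle Radon transform $A=\mathcal R_I$ is a closed, densely defined operator from $L^2(\mathbb R^2)$ to $L^2(I\times\mathbb R)$. With $\hat u(\xi)=\int e^{-ix\cdot\xi}u(x)\,dx$, it satisfies
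\[
 \norm{\mathcal R_Iu}^2=\frac1{2\pi}\int_W\frac{|\hat u(\xi)|^2}{|\xi|}\,d\xi ,
\]
and its domain consists of all $u$ for which this integral is finite. Thus $A^*A$ is the Fourier multiplier $2\pi\chi_W(\xi)/|\xi|$, and $Qu$ is the visible component of $u$. The method of Example~\ref{ex:cut} is filtered backprojection with the ramp filter cut off at the frequency $2\pi/\sigma^2$.

Data proximity alone controls the visible error in $\dot H^{-1/2}$ \cite[Section~4]{FGH}. The safeguard controls it in $L^2$. We also show that it is lossless for the type of object used in the experiments of \cite{FGH}. An \emph{ellipse phantom} is a finite, nonempty sum $u=\sum_jc_j\chi_{\Omega_j}$ with real $c_j\ne0$ and pairwise distinct ellipses $\Omega_j$. It belongs to $D(\mathcal R_I)$, because $\hat u$ is bounded and square integrable.

\begin{lemma}[Spectral tail]\label{lem:tail}
For every ellipse phantom $u$ there is $c_u>0$ such that $\norm{E_tu}^2\sim c_ut^2$ and $\norm{AE_tu}^2\sim c_ut^4/2$ as $t\to0$.
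\end{lemma}

\begin{proof}
Let $\Omega_j$ be the image of the unit disk under $x\mapsto a_j+M_jx$, and put $h_j(\phi)=|M_j^\top n(\phi)|>0$. The Fourier transform of the unit disk is $2\pi J_1(|\xi|)/|\xi|$, and the Bessel function satisfies $J_1(\rho)=(2/(\pi\rho))^{1/2}\cos(\rho-3\pi/4)+\mathcal O(\rho^{-3/2})$. Hence, uniformly in $\phi$ as $\rho\to\infty$,
\[
 \rho^{3/2}\,\hat u(\rho\,n(\phi))=\sum_{j,\pm}\gamma_{j,\pm}(\phi)\,e^{-i\rho\lambda_{j,\pm}(\phi)}+\mathcal O(1/\rho),
 \qquad\lambda_{j,\pm}=n\cdot a_j\pm h_j ,
\]
where the $\gamma_{j,\pm}$ are continuous and have no zeros.

The functions $\lambda_{j,\pm}$ are real analytic on $\mathbb R$ and pairwise distinct. Indeed, each of $\lambda_{j,+}$ and $\lambda_{j,-}$ determines the support function of $\Omega_j$. Moreover, $\lambda_{j,+}\equiv\lambda_{k,-}$ would mean $n(\phi)\cdot(a_k-a_j)>0$ for all $\phi$, which is impossible. Their values are therefore pairwise distinct for all but finitely many $\phi\in I$.

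Let $R=2\pi/t^2$. Since $u$ is real, both halves of $W$ contribute equally to $\norm{E_tu}^2$. Polar coordinates with $\rho=Rv$ give
\[
 R\,\norm{E_tu}^2=\frac2{(2\pi)^2}\int_I\int_1^\infty\Bigl|\sum_{j,\pm}\gamma_{j,\pm}(\phi)\,e^{-iRv\lambda_{j,\pm}(\phi)}\Bigr|^2\frac{dv}{v^2}\,d\phi+\mathcal O(1/R).
\]
By the Riemann--Lebesgue lemma, the inner integral tends to $\sum_{j,\pm}|\gamma_{j,\pm}(\phi)|^2>0$ for almost every $\phi$. Dominated convergence proves the first claim. The second follows from $\norm{AE_tu}^2=t^2\norm{E_tu}^2-\int_0^t2r\norm{E_ru}^2\,dr$.
\end{proof}

\begin{theorem}[Safeguarded filtered backprojection]\label{thm:ct}
Use the initial method of Example~\ref{ex:cut} for $A=\mathcal R_I$, with $\beta^\star=(\tau+1)\delta$, $\eta^\star=2(\tau+1)\delta/\sigma$ and arbitrary weights.
\begin{enumerate}
\item For every $u\in D(\mathcal R_I)$ and all admissible data, $\norm{Q(x_\delta(y)-u)}_{L^2}\le C\,\omega(u,\delta)$, where $C$ depends only on $\tau$.
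\item If $u$ is an ellipse phantom, this bound is $\mathcal O(\delta^{1/2})$. Moreover, there is $\delta_0>0$, independent of the weights, such that for all $\delta\le\delta_0$ and all admissible data,
\[
 \norm{x_\delta(y)-u}_{L^2}\le\norm{g_{\theta^\star}(z_\delta(y))-u}_{L^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (1) follows from \eqref{eq:budgets} and \eqref{eq:cut}. For an ellipse phantom, Lemma~\ref{lem:tail} with $t=\delta^{1/2}$ gives $\omega(u,\delta)=\mathcal O(\delta^{1/2})$. Since $\norm{AE_tu}>0$ for all $t>0$, the last bound in \eqref{eq:cut-error} forces $\sigma\to0$ uniformly over admissible data. By Lemma~\ref{lem:tail}, $\norm{E_\sigma u}^2=(2+o(1))\norm{AE_\sigma u}^2/\sigma^2$. Hence \eqref{eq:cut-error} yields
\[
 \norm{Q(z_\delta(y)-u)}^2\le\bigl(1+(2+o(1))(\tau+1)^2\bigr)\frac{\delta^2}{\sigma^2}\le(\eta^\star)^2
\]
for small $\delta$. Lemma~\ref{lem:oracle} completes the proof.
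\end{proof}

\section{Conclusion}\label{sec:concl}

An image budget derived from the initial regularization removes all approximation and calmness conditions on the correction outside the null space from the convergence theory of data-proximal networks. The rates of the initial method up to the exponent $p$ are retained in this component for arbitrary weights. For a solution with rate $s\le p$, the full gain of the network is retained on a fraction of the noise levels that approaches $s/p$, and this fraction is optimal. For ellipse phantoms in limited-angle tomography, the gain is retained at all small noise levels.

The results have limits. They concern the projection of Definition~\ref{def:safe}, and the rate results fail for radial clipping. The null-space correction is not controlled by the data, so it still requires the condition on $e_0$ or a reference network as in Remark~\ref{rem:both}. The worst-case constant grows linearly with $K$, and we have not optimized the density for fixed $K$. Explicit budgets for other initial methods, random noise, and numerical experiments are left for future work.

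\begin{thebibliography}{99}\small
\bibitem{BR} F. Bauer and M. Rei\ss, Regularization independent of the noise level: an analysis of quasi-optimality, \emph{Inverse Problems} 24 (2008), 055009.
\bibitem{Boink} Y. E. Boink, M. Haltmeier, S. Holman and J. Schwab, Data-consistent neural networks for solving nonlinear inverse problems, \emph{Inverse Probl. Imaging} 17 (2023), 203--229.
\bibitem{BLZ} L. D. Brown, M. G. Low and L. H. Zhao, Superefficiency in nonparametric function estimation, \emph{Ann. Statist.} 25 (1997), 2607--2625.
\bibitem{DM} S. Dittmer and P. Maass, A projectional ansatz to reconstruction, arXiv:1907.04675.
\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.
\bibitem{FGH} J. Frikel, S. G\"oppel and M. Haltmeier, Data-proximal null-space networks for inverse problems, arXiv:2309.06573 (numbering refers to the revised version).
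\bibitem{GN} E. Gin\'e and R. Nickl, Confidence bands in density estimation, \emph{Ann. Statist.} 38 (2010), 1122--1170.
\bibitem{GL} A. Goldenshluger and O. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, \emph{Ann. Statist.} 39 (2011), 1608--1632.
\bibitem{GHS} M. Grasmair, M. Haltmeier and O. Scherzer, The residual method for regularizing ill-posed problems, \emph{Appl. Math. Comput.} 218 (2011), 2693--2710.
\bibitem{HH} M. Haltmeier and G. Hwang, Data-consistent learning of inverse problems, arXiv:2601.12831.
\bibitem{Heaton} H. Heaton, X. Chen, Z. Wang and W. Yin, Safeguarded learned convex optimization, in \emph{Proc. AAAI}, 2023.
\bibitem{Keltsch} N. Keltsch, J. Schwab, B. Walder, S. G\"oppel, J. Frikel and M. Haltmeier, Adversarial stability of null-space and residual networks, arXiv:2612.06333.
\bibitem{Leonov} A. S. Leonov, A posteriori accuracy estimations of solutions of ill-posed inverse problems and extra-optimal regularizing algorithms for their solution, \emph{Sib. Zh. Vychisl. Mat.} 15 (2012), 83--100.
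\bibitem{Lepski} O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{LV} T. Lykouris and S. Vassilvitskii, Competitive caching with machine learned advice, \emph{J. ACM} 68 (2021), Article 24.
\bibitem{PT} D. Picard and K. Tribouley, Adaptive confidence interval for pointwise curve estimation, \emph{Ann. Statist.} 28 (2000), 298--335.
\bibitem{SAH19} J. Schwab, S. Antholzer and M. Haltmeier, Deep null space learning for inverse problems: convergence analysis and rates, \emph{Inverse Problems} 35 (2019), 025008.
\bibitem{SAH20} J. Schwab, S. Antholzer and M. Haltmeier, Big in Japan: regularizing networks for solving inverse problems, \emph{J. Math. Imaging Vision} 62 (2020), 445--455.
\end{thebibliography}

\end{document}
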